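# Dimension of Learnable Classes: A Proof by Guessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Gavaldà, López-Valdés, Mayordomo and Vinodchandran that PAC learnable concept classes have polynomial-space dimension zero. We run the learner on a uniformly random target and flip each bit of its hypothesis with a small probability. A product of three probabilities shows that this experiment guesses every concept of the class often enough to define a successful gale. No counting is needed. The same proof gives their theorem on membership queries and the quantitative forms of both results, and it allows examples and queries to be mixed. The noise step alone gives their bound for on-line learning.

## 1 Introduction

Computational learning theory asks how much information and computation it takes to identify an unknown concept. Three standard models are PAC learning [13], query learning [1] and on-line mistake-bound learning [10]. Resource-bounded dimension, introduced by Lutz [11], measures a class of languages by how well an efficient gambler can predict its members. If learnable classes have small dimension, then dimension lower bounds yield nonlearnability results.

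Lindner, Schuler and Watanabe [9] proved results of this kind for resource-bounded measure. Gavaldà, López-Valdés, Mayordomo and Vinodchandran [4] obtained dimension bounds in all three models, and Hitchcock [5] developed the on-line case further. We take the main theorem of [4] to be its Theorem 4.1: a class that is PAC learnable in space $O(2^n)$ from $o(2^n)$ examples has polynomial-space dimension zero. We also prove the principal results of [4] for the other two models.

The only earlier proof of the PAC theorem that we know is the original one. For each set of examples, it collects the concepts that the algorithm learns from that set. It bounds the size of this collection by counting hypotheses and estimating the volume of a Hamming ball. It then builds a betting function by counting extensions within the collection, normalizes it, and averages over all sets of examples. Membership queries are treated by a second construction.

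We replace all of this by one random string,
$$X=(\text{the learner's hypothesis on a uniformly random target})\oplus(\text{independent noise}).$$
It equals a given concept $c$ whenever the learner's random choices are good for $c$, the random target agrees with $c$ where the learner looks, and the noise hits exactly the learner's errors. The gambler simply bets according to the distribution of $X$. It never tests whether learning has succeeded, and it need not know the number of examples. The argument also avoids the passage in [4] from independent examples to a uniformly chosen set of examples.

The ingredients have precedents.

- Running a learner on all labelings of a sample goes back to Benedek and Itai [2], and is central to the work of Hopkins, Kane, Lovett and Mahajan [8].
- Learning a function and then correcting the errors is used for compression by Carmosino, Impagliazzo, Kabanets and Kolokolova [3].
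- Our noise is the hedged bet used for on-line learning in [4, 5].
- Converting a distribution into a gale is standard [11]. It is applied to randomized algorithms in [6, 12], and the product over lengths appears in [4].

Our contribution is to combine these ideas so that the counting disappears. The proof invokes no outside result. In particular, it does not use the characterizations of polynomial-space dimension by entropy rates or Kolmogorov complexity [7].

## 2 Preliminaries

Throughout, $N=2^n$ and logarithms are binary. A *concept* $c:\{0,1\}^n\to\{0,1\}$ is identified with its truth table in $\{0,1\}^N$. A language $L$ is identified with the sequence $L^{=0}L^{=1}\cdots$ of its truth tables. We write $\sqsubseteq$ for the prefix relation and $\oplus$ for bitwise exclusive or. The binary entropy is $\mathcal H(\epsilon)=-\epsilon\log\epsilon-(1-\epsilon)\log(1-\epsilon)$, with $\mathcal H(0)=0$.

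For $0<\epsilon\le 1/2$, *$\epsilon$-noise* is a string $e$ of $N$ independent bits, each equal to 1 with probability $\epsilon$. If $u\in\{0,1\}^N$ has $k\le\epsilon N$ ones, then, since $\epsilon\le 1-\epsilon$,
$$\Pr[e=u]=\epsilon^k(1-\epsilon)^{N-k}\ \ge\ \epsilon^{\epsilon N}(1-\epsilon)^{(1-\epsilon)N}=2^{-\mathcal H(\epsilon)N}.\tag{1}$$

### 2.1 Effective dimension

**Definition** [11]. An *$s$-gale* is a function $d:\{0,1\}^*\to[0,\infty)$ with $d(w0)+d(w1)=2^sd(w)$ for all $w$. It *succeeds* on $L$ if it is unbounded on the prefixes of $L$. For a set of languages $\mathcal C$, $\dim_{\rm pspace}(\mathcal C)$ is the infimum of the $s\ge 0$ for which some polynomial-space computable $s$-gale succeeds on every member of $\mathcal C$. Using polynomial time instead defines $\dim_{\rm p}(\mathcal C)$.

The standard conversion of guesses into bets is as follows.

**Lemma 2.1** *Let $t\ge0$, and let $X_n\in\{0,1\}^{2^n}$, $n\ge 0$, be random strings. Suppose that*

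1. *$\Pr[v\sqsubseteq X_n]$ is rational and computable from $n$ and $v$ in space $2^{O(n)}$;*
2. *for each $L\in\mathcal C$, $\Pr[X_n=L^{=n}]$ is positive for all $n$ and at least $2^{-t2^n}$ for all large $n$.*

*Then $\dim_{\rm pspace}(\mathcal C)\le t$. If condition 1 holds with time in place of space, then $\dim_{\rm p}(\mathcal C)\le t$.*

**Proof.** Take the $X_n$ independent. For $s>t$ with $2^s$ rational, let
$$d(w)=2^{s|w|}\Pr[w\sqsubseteq X_0X_1X_2\cdots].$$
This is an $s$-gale by additivity of probability. The probability is a product with one factor for each block that $w$ meets, and these blocks have $2^n\le|w|$. So $d$ is computable in polynomial space, or time, respectively. For $L\in\mathcal C$,
$$d(L^{=0}\cdots L^{=n})=\prod_{i=0}^n 2^{s2^i}\Pr[X_i=L^{=i}].$$
Every factor is positive, and all but finitely many are at least $2^{(s-t)2^i}$. Hence $d$ succeeds on $L$. □

### 2.2 Learning models

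A *PAC algorithm* receives $n,\epsilon,\delta$ and independent examples labeled by the target. With probability at least $1-\delta$ it must return a hypothesis of error at most $\epsilon$. We use this guarantee only for the uniform distribution and $\delta=1/2$. A *membership-query algorithm* asks for values of the target and must identify it exactly.

Hypotheses may come from any class, provided they can be evaluated in space $2^{O(n)}$. This is implicit in [4], whose gales compare hypotheses with truth tables.

One definition covers both models.

**Definition.** A *learner* is an algorithm $A$ that receives $n$ and a uniformly random string $r$ of length $2^{k(n+1)}$, for some constant $k$. It adaptively queries bits of a target $f\in\{0,1\}^N$, works in space $2^{O(n)}$, and outputs the truth table $A^f(r)\in\{0,1\}^N$ of its hypothesis.

A uniformly random example is a query at a point read from $r$. The remaining bits of $r$ may serve as private coins.

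We may assume that $A$ halts within its space bound for *every* $f$ and $r$. Indeed, output $0^N$ if a run exceeds that bound, exhausts $r$, takes more steps than there are configurations, or ends without a truth table. The step counter has $2^{O(n)}$ bits, and valid runs are unaffected.

An *on-line algorithm* predicts the label of each instance from the earlier labeled instances, in time polynomial in the length of that input. We only present instances in lexicographic order.

### 2.3 Dimension of concept classes

As in [4], a concept class $\mathcal C$ is viewed as a set of languages, whose concepts at length $n$ are the strings $L^{=n}$ with $L\in\mathcal C$. In the phrase "for each $L\in\mathcal C$ and all large $n$", the threshold may depend on $L$.

## 3 Dimension and on-line mistake-bound learning

We begin with the model in which noise alone suffices. The gale is essentially that of [4, Theorem 3.1]. Inequality (1) shortens its analysis, and $\alpha$ need not be computable.

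**Theorem 3.1** *Let $0\le\alpha\le1/2$. Suppose that an on-line algorithm makes at most $\alpha2^n$ mistakes on $L^{=n}$, for each $L\in\mathcal C$ and all large $n$. Then*
$$\dim_{\rm p}(\mathcal C)\le\mathcal H(\alpha).$$

**Proof.** Take a positive rational $\epsilon\in[\alpha,1/2]$. Generate $X_n$ bit by bit: give the algorithm the bits so far as labels, and flip its next prediction with probability $\epsilon$. Then $\Pr[v\sqsubseteq X_n]=\epsilon^k(1-\epsilon)^{|v|-k}$, where $k$ is the number of mistakes made on the labels $v$. This is positive and computable in time $2^{O(n)}$. By (1) and Lemma 2.1, $\dim_{\rm p}(\mathcal C)\le\mathcal H(\epsilon)$. Let $\epsilon\to\alpha$. □

The definition in [4] asks for the mistake bound only at infinitely many lengths, but the proof there uses it at every length. Infinitely many lengths are not enough. Languages with no strings of even length can be predicted without mistakes at even $n$. Their unconstrained bits have lower density $1/3$, so choosing each such bit to minimize the capital defeats any $s$-gale with $s<1/3$.

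## 4 Dimension and PAC learning

This section proves the main theorem. We state it for arbitrary learners and with a parameter $\alpha$, since neither lengthens the proof.

**Theorem 4.1** *Let $\alpha\ge0$. Suppose that for every rational $\epsilon\in(0,1/2)$ there is a learner with the following property. For each $L\in\mathcal C$ and all large $n$, on target $L^{=n}$, with probability at least $1/2$ it makes at most $(\alpha+\epsilon)2^n$ queries and its output is wrong in at most $\epsilon2^n$ places. Then*
$$\dim_{\rm pspace}(\mathcal C)\le\alpha.$$

**Proof.** Fix $\epsilon=a/b$ and its learner $A$. Draw independently the random string $r$, a uniformly random $f\in\{0,1\}^N$, and $\epsilon$-noise $e$. Put
$$X_n=A^f(r)\oplus e.$$
Because of the noise, every value of $X_n$ has positive probability. To compute $\Pr[v\sqsubseteq X_n]$, run through all triples $(r,f,e)$, reusing space, and add the probabilities of those for which $v\sqsubseteq A^f(r)\oplus e$. Each triple has $2^{O(n)}$ bits, and so does the common denominator $2^{|r|+N}b^N$. Thus space $2^{O(n)}$ suffices.

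Now let $c=L^{=n}$, with $L\in\mathcal C$ and $n$ large.

1. With probability at least $1/2$, the string $r$ is such that the run of $A$ on $c$ makes at most $(\alpha+\epsilon)N$ queries and outputs a string $h$ that differs from $c$ in at most $\epsilon N$ places.

2. Fix such an $r$. This fixes $h$ and the points queried in that run. With probability at least $2^{-(\alpha+\epsilon)N}$, $f$ agrees with $c$ at all these points. The run on $f$ then follows the run on $c$ step by step, so $A^f(r)=h$.

3. Fix such an $f$ as well. By (1), $e=h\oplus c$ with probability at least $2^{-\mathcal H(\epsilon)N}$. In that case $X_n=c$.

Multiplying, we obtain for all large $n$
$$\Pr[X_n=c]\ \ge\ \tfrac12\cdot2^{-(\alpha+\epsilon)N}\cdot2^{-\mathcal H(\epsilon)N}\ \ge\ 2^{-(\alpha+2\epsilon+\mathcal H(\epsilon))N}.$$
Lemma 2.1 gives $\dim_{\rm pspace}(\mathcal C)\le\alpha+2\epsilon+\mathcal H(\epsilon)$. Let $\epsilon\to0$. □

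Theorems 4.1 and 4.5 of [4] are special cases.

**Corollary 4.2**

1. *If $\mathcal C$ has a PAC algorithm that uses space $O(2^n)$ and $\xi(n)$ examples, where $\sum_{i\le n}\xi(i)=o(2^n)$, then $\dim_{\rm pspace}(\mathcal C)=0$.*
2. *If $\mathcal C$ has representations of subexponential size $2^{o(n)}$ and is PAC learnable in time polynomial in $n$, $1/\epsilon$, $1/\delta$ and the size of the target, then $\dim_{\rm pspace}(\mathcal C)=0$.*
3. *If $\mathcal C$ has a PAC algorithm that uses space $O(2^n)$ and at most $\alpha2^n$ examples, then $\dim_{\rm pspace}(\mathcal C)\le\alpha$.*

**Proof.** For each $\epsilon$, run the algorithm with $\delta=1/2$ on uniform examples, and apply Theorem 4.1. In part 1, $\xi(n)\le\epsilon2^n$ for large $n$. In part 2, the running time is $2^{o(n)}$, which bounds the space, the coins and the number of examples. Part 3 is immediate. □

In [4], "subexponential" is glossed as size $o(2^n)$. With that meaning, part 2 is no longer a special case of part 1, because a polynomial in the size can exceed $2^n$. It still holds when size is length in bits and representations can be evaluated, and then no learner is needed.

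**Proposition 4.3** *Suppose that for each $L\in\mathcal C$ the concept $L^{=n}$ has a representation of $o(2^n)$ bits, and that representations of at most $2^n$ bits can be evaluated in space $2^{O(n)}$. Then $\dim_{\rm pspace}(\mathcal C)=0$.*

**Proof.** Choose $\ell\in\{0,\dots,N\}$ uniformly, and then $z\in\{0,1\}^\ell$ uniformly. If $\ell=N$, let $X_n=z$. Otherwise let $X_n$ be the truth table represented by $z$, or $0^N$ if evaluation fails. Prefix probabilities are computed by enumerating $z$. Every value has positive probability, and for $L\in\mathcal C$ we have $\Pr[X_n=L^{=n}]\ge2^{-o(N)}/(N+1)$. So Lemma 2.1 applies for every $t>0$. □

With the $o(2^n)$ meaning, the evaluation assumption cannot be dropped, even for PAC learnable classes. Take any language $L$ of pspace-dimension 1, and declare that $0^{\lceil2^{n/2}\rceil}$ represents $L^{=n}$. Memorizing $\lceil 2^n/(\epsilon\delta)\rceil$ examples then PAC learns $\{L\}$ in time polynomial in this size, $1/\epsilon$ and $1/\delta$.

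## 5 Dimension and membership-query learning

Theorem 4.1 already allows adaptive queries, so this model needs no further construction. The next statement contains Theorems 5.1 and 5.2 of [4].

**Theorem 5.1** *If $\mathcal C$ is learnable in space $O(2^n)$ with at most $(\alpha+o(1))2^n$ membership queries, then*
$$\dim_{\rm pspace}(\mathcal C)\le\alpha.$$
*In particular, $o(2^n)$ queries give dimension zero.*

**Proof.** The algorithm is a learner whose output has no errors, so it satisfies the hypothesis of Theorem 4.1 for every $\epsilon$. □

For each rational $\alpha\in(0,1)$, Theorem 5.3 of [4] gives a class of pspace-dimension exactly $\alpha$ that is learnable with $\alpha2^n$ membership queries. Thus the bounds in Theorems 4.1 and 5.1 cannot be lowered.

## 6 Future work

The authors of [4] ask for connections between PAC learning and p-dimension. When the learner produces its truth table in time $2^{O(n)}$, the string $X_n$ of Theorem 4.1 can be sampled in time $2^{O(n)}$. The only step that is not time-efficient is then the computation of its prefix probabilities. It would be interesting to know for which learners these can be computed in time $2^{O(n)}$, since Lemma 2.1 would then give the same bound on p-dimension.
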